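\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\sq}[1]{\left\|#1\right\|^2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\alg}[1]{\textsf{#1}}

\title{Does Accelerated Local Training with Client Sampling\\ Have a Short Proof? Yes!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{5GCS} method of \citet{GMR} combines local training (LT) with client sampling (CS) and reaches accuracy $\varepsilon$ in $\cO\big((M/C+\sqrt{ML/(C\mu)})\log(1/\varepsilon)\big)$ communication rounds, where $C$ of the $M$ clients take part in each round and $L/\mu$ is the condition number. The known proof computes the variance of the sampling and controls the LT error by comparison with an exact proximal step. We give a proof that needs neither step. Jensen's inequality reduces a round to a single client. Expanding two squares for that client then shows that the LT error is harmless whenever it is small relative to the change in the client's stored gradient. We obtain the original theorems, for local gradient descent and for arbitrary local solvers, with the same Lyapunov function, for all the original stepsizes and numbers of local steps, and with a rate that is at least as good.
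\end{abstract}

\section{Introduction}

In \emph{federated learning}, $M$ clients cooperate through a server to solve
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[f(x)\eqdef\frac1M\sum_{m=1}^M f_m(x)\Big],
\end{equation}
where only client $m$ has access to $f_m$. The cost of a method is measured in communication rounds.

\subsection{Local training and client sampling}

Since \alg{FedAvg} \citep{FedAvg}, most methods for \eqref{eq:main} let a client take several optimization steps between communications (LT) and contact only a random cohort of clients in each round (CS). \citet{MYR} sort the theory of LT into five generations. The fifth began with \alg{ProxSkip} \citep{ProxSkip}, for which LT provably reduces the number of rounds from order $L/\mu$ to order $\sqrt{L/\mu}$ without any similarity between the $f_m$.

\citet{GMR}, whose paper we call GMR, showed with \alg{5GCS} that this acceleration is compatible with CS. Their main result is Theorem~3.3, for local gradient descent (\alg{GD}), together with its general form, Theorem~3.7, for arbitrary local solvers.\footnote{We use the numbering of arXiv:2212.14370 and the statements in its main text. Some restatements in its appendix misprint the minimum in the rate as a maximum.} The analysis was extended to compression and importance sampling by \citet{GMR2}, and it reappears in the thesis of \citet{Thesis}. A different method with accelerated LT and CS is \alg{TAMUNA} \citep{TAMUNA}.

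\subsection{Two lines of related analysis}\label{sec:related}

\textbf{Exact proximal steps.} When its local problems are solved exactly, \alg{5GCS} is a minibatch variant of \alg{Point-SAGA} \citep{PointSAGA} and an instance of \alg{RandProx} \citep{RandProx}. \citet{CR24} gave a short proof for minibatch \alg{Point-SAGA}, in which the new iterate is an average of proximal points and is bounded by Jensen's inequality. The method of \citet{SMPM} also averages proximal points. These results assume exact proximal steps, so they do not cover a finite number of local steps. Our treatment of CS is taken from \citet{CR24}.

\medskip\noindent
\textbf{Inexact proximal steps.} Comparing the residual of a proximal subproblem with the size of the step goes back to relative-error methods such as that of \citet{SS}. In federated learning, \citet{APDA} treat LT as an inexact proximal step with a small gradient, and \citet{JRS} use a relative-error test. Closest to ours is the test of \citet{DPY}. In their analysis of a composite federated method with CS, they bound the local error by the change in the stored gradient and apply Jensen's inequality to the new iterate. We claim neither of these devices as new.

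\section{Contributions}

\subsection{The question we address}

\begin{quote}\em
Can the guarantees for \alg{5GCS} with finitely many local steps be proved as briefly as those for exact proximal steps, without changing the method or losing any constant?
\end{quote}

The proof in GMR is long for two reasons. First, it splits the primal and dual errors into mean and variance, and evaluates the primal variance exactly. Second, it pays for inexact LT with a term $-\mu\|\hat x^t-x^\star\|^2$ that comes from strong convexity. This term involves the global solution, so a chain of inequalities through the exact local minimizers is needed to turn it into something a local solver can control.

\subsection{Summary of contributions}

$\diamond$ We show that both steps can be omitted (Table~\ref{tbl}). Theorem~\ref{thm:rel} gives the contraction under one condition on the local residuals. Its proof uses Jensen's inequality once, cocoercivity once and Young's inequality twice.

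\smallskip\noindent
$\diamond$ We check this condition in a few lines for \alg{GD} (Theorem~\ref{thm:gd}) and for every solver allowed by GMR (Theorem~\ref{thm:any}). This proves their Theorems~3.3 and~3.7 in full. We quote no convergence result, not even for \alg{GD}.

\smallskip\noindent
$\diamond$ Since strong convexity is no longer spent on the LT error, the primal contraction factor improves from $1/(1+\gamma\mu)$ to $1/(1+2\gamma\mu)$. The same computation also handles infinitely many local steps and zero local steps, which GMR analyze separately.

\smallskip
From GMR we keep the Lyapunov function, the expansion of the new dual error, and the use of cocoercivity followed by Young's inequality in \eqref{eq:bracket}. These steps are proved again below.

\begin{table}[t]
\centering\small
\caption{The two proofs of the theorem for local \alg{GD}.}\label{tbl}
\smallskip
\begin{tabular}{p{0.13\linewidth}p{0.43\linewidth}p{0.34\linewidth}}
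\toprule
\textbf{Task} & \textbf{GMR (Appendices A, C and E.3)} & \textbf{This paper}\\
\midrule
CS & Sampling operator on $\R^{Md}$, its exact second moment, a conic variance bound, two variance decompositions & Jensen's inequality and $\Pr(m\in S^t)=C/M$\\[4pt]
LT error & Exact local minimizer, exact dual update, a strong convexity term, three further Young inequalities & Cancelled by a square that is already present in \eqref{eq:client}\\[4pt]
Local steps & Quoted rate of \alg{GD}, and a three-term estimate of the required accuracy & Contraction of the residual, and the triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}

This section states the results. The appendix contains all the proofs. Sums over $m$ run from $1$ to $M$ unless marked otherwise, and $\log$ is the natural logarithm.

\subsection{Convexity and smoothness}

The following assumption is in force throughout.

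\begin{assumption}
Each $f_m$ is $L$-smooth and $\mu$-strongly convex, where $0<\mu<L$.
\end{assumption}

Then $F_m\eqdef\frac1M\big(f_m-\frac\mu2\|\cdot\|^2\big)$ is convex and $L_F$-smooth, where $L_F\eqdef(L-\mu)/M$. As in GMR, the Lyapunov function contains $1/L_F$, which is why $L=\mu$ is excluded. Let $x^\star$ solve \eqref{eq:main} and put $u_m^\star\eqdef\nabla F_m(x^\star)$. The equation $\nabla f(x^\star)=0$ reads
\begin{equation}\label{eq:opt}
\mu x^\star+\sum_m u_m^\star=0 .
\end{equation}

\subsection{The 5GCS algorithm}

Algorithm~\ref{alg} is the method of GMR, with their server variable $v^t=\sum_m u_m^t$ written out.

\begin{algorithm}[H]
\caption{\alg{5GCS} \citep{GMR}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0,u_1^0,\dots,u_M^0\in\R^d$; stepsizes $\gamma,\tau>0$; cohort size $C\in\{1,\dots,M\}$
\FOR{$t=0,1,\dots$}
\STATE Draw a uniformly random set $S^t$ of $C$ clients
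\STATE $\hat x^t=\frac{1}{1+\gamma\mu}\big(x^t-\gamma\sum_m u_m^t\big)$
\STATE Each $m\in S^t$ obtains $y_m^t$ by running $K$ steps of a local solver, started at $\hat x^t$, on
\[
\psi_m^t(y)\eqdef F_m(y)+\tfrac\tau2\sq{y-\hat x^t-\tfrac1\tau u_m^t}
\]
\STATE $u_m^{t+1}=\nabla F_m(y_m^t)$ for $m\in S^t$, and $u_m^{t+1}=u_m^t$ for $m\notin S^t$
\STATE $x^{t+1}=\hat x^t-\gamma\frac MC\sum_{m\in S^t}(u_m^{t+1}-u_m^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in GMR, the analysis defines $y_m^t$ for every client, as the point that the client would return if it were sampled. The cohort $S^t$ is independent of these points and of the past. Local solvers may be randomized, provided that their outputs have finite second moments. All expectations below are then finite.

The Lyapunov function is
\begin{equation}\label{eq:psi}
\Psi^t\eqdef\frac1\gamma\sq{x^t-x^\star}+\frac MC\,w\sum_m\sq{u_m^t-u_m^\star},
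\qquad w\eqdef\frac1\tau+\frac1{L_F},
\end{equation}
and the guarantee we prove is that, for all $T\ge0$,
\begin{equation}\label{eq:rate}
\E\big[\Psi^T\big]\le(1-\rho)^T\Psi^0,
\qquad
\rho\eqdef\min\Big\{\frac{2\gamma\mu}{1+2\gamma\mu},\ \frac CM\,\frac{\tau}{L_F+\tau}\Big\}.
\end{equation}
The conclusion of Theorems~3.3 and~3.7 of GMR is \eqref{eq:rate} with the smaller number $\frac{\gamma\mu}{1+\gamma\mu}$ as the first entry of the minimum. It therefore follows from \eqref{eq:rate}.

\subsection{LT subroutine: any method with a small relative error}

For each client, define the \emph{increment} of its stored gradient and the \emph{residual} of its local problem:
\begin{equation}\label{eq:res}
\Delta_m^t\eqdef\nabla F_m(y_m^t)-u_m^t,
\qquad
r_m^t\eqdef\nabla\psi_m^t(y_m^t)=\Delta_m^t+\tau(y_m^t-\hat x^t).
\end{equation}

\begin{theorem}\label{thm:rel}
Algorithm~\ref{alg} satisfies \eqref{eq:rate} if, in every round $t$,
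\begin{equation}\label{eq:test}
L_F\sum_m\E\sq{r_m^t}\le\tau(1-\gamma\tau M)\sum_m\E\sq{\Delta_m^t}.
\end{equation}
\end{theorem}

A client knows both vectors in \eqref{eq:res}. It can therefore use its own term of \eqref{eq:test} as a stopping rule.

\subsection{LT subroutine: GD with finitely many steps}

As in GMR, local \alg{GD} uses the stepsize $1/(L_F+\tau)$. Let $\chi\eqdef1+L_F/\tau$ be the condition number of the local problems.

\begin{theorem}\label{thm:gd}
Let $\tau=\frac1{2\gamma M}$. Algorithm~\ref{alg} with $K\ge2\chi\log(2\chi)$ steps of \alg{GD} satisfies \eqref{eq:rate}. In particular, \eqref{eq:rate} holds whenever
\begin{equation}\label{eq:gmr}
0<\gamma\le\frac3{16}\sqrt{\frac{C}{L\mu M}}
\qquad\text{and}\qquad
K\ge\Big(\frac34\sqrt{\frac CM\frac L\mu}+2\Big)\log\frac{4L}\mu .
\end{equation}
\end{theorem}

The hypotheses in the last sentence are exactly those of Theorem~3.3 of GMR. The largest stepsize they allow gives the accelerated complexity.

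\begin{corollary}\label{cor:gd}
Let $\gamma=\frac3{16}\sqrt{\frac{C}{L\mu M}}$ and $\tau=\frac1{2\gamma M}$, let $K$ be as in \eqref{eq:gmr}, and let $0<\varepsilon<1$. Then $\E[\Psi^T]\le\varepsilon\Psi^0$ for
\[
T\ge\max\Big\{1+\frac83\sqrt{\frac MC\frac L\mu},\ \frac MC+\frac38\sqrt{\frac MC\frac L\mu}\Big\}\log\frac1\varepsilon .
\]
\end{corollary}

\subsection{LT subroutine: any method allowed by GMR}

GMR measure local accuracy in terms of the minimizer $y_m^{\star,t}$ of $\psi_m^t$.

\begin{assumption}\label{ass:gmr}
In every round $t$, the following inequality holds, either surely or in expectation:
\[
\sum_m\Big(\frac{4\mu L_F^2}{3M\tau^2}\sq{y_m^t-y_m^{\star,t}}+\frac{L_F}{\tau^2}\sq{\nabla\psi_m^t(y_m^t)}\Big)
\le\frac{\mu}{6M}\sum_m\sq{\hat x^t-y_m^{\star,t}} .
\]
\end{assumption}

\begin{theorem}\label{thm:any}
Let $0<\gamma\le\frac1{\tau M}\big(1-\frac{4\mu}{3M\tau}\big)$. Under Assumption~\ref{ass:gmr}, Algorithm~\ref{alg} satisfies \eqref{eq:rate}.
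\end{theorem}

This contains Theorem~3.7 of GMR and their extension of it to stochastic solvers. Their additional requirement $\tau\ge\frac83\sqrt{L\mu/(MC)}$ is not needed.

\subsection{LT subroutine: GD with $K=+\infty$ or $K=0$ steps}

\begin{corollary}\label{cor:ends}
\emph{(i)} Suppose that the local problems are solved exactly and $\gamma\tau M\le1$. Then \eqref{eq:rate} holds with $L_F/2$ in place of $L_F$ in both $w$ and $\rho$.

\emph{(ii)} Let $K=0$, $\gamma=\frac1{4L}$, $\tau=\frac{2L}M$ and $0<\varepsilon<1$. Then $\E[\Psi^T]\le\varepsilon\Psi^0$ for
\[
T\ge\max\Big\{1+\frac{2L}\mu,\ \frac{3M}{2C}\Big\}\log\frac1\varepsilon .
\]
\end{corollary}

Part (i) contains Theorem~3.1 of GMR. For $K=0$, GMR use the stepsize $\frac{C}{4LM}$ and a different Lyapunov function, and obtain $\cO\big(\frac MC\frac L\mu\log\frac1\varepsilon\big)$ rounds. Part (ii) replaces this product by a sum, as one expects from the rate of \alg{SAGA} \citep{SAGA}.

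\appendix
\part*{Appendix}

\section{Basic Inequalities}

\textbf{Young's inequality.} For $p,z\in\R^d$ and $c>0$, expanding $\sq{cp-z}\ge0$ gives
\begin{equation}\label{eq:young}
2\ip pz-c\sq p\le\tfrac1c\sq z .
\end{equation}

\noindent
\textbf{Cocoercivity} \citep[Theorem~2.1.5]{Nesterov}. Since $F_m$ is convex and $L_F$-smooth, its gradient is $L_F$-Lipschitz, and for all $y,z\in\R^d$,
\begin{equation}\label{eq:coco}
\sq{\nabla F_m(y)-\nabla F_m(z)}\le L_F\ip{\nabla F_m(y)-\nabla F_m(z)}{y-z}.
\end{equation}

\section{Analysis of 5GCS}\label{app:rel}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Fix a round $t$ and drop it from $y_m^t$, $\Delta_m^t$ and $r_m^t$. Put
\[
a\eqdef\hat x^t-x^\star,\qquad e_m\eqdef u_m^t-u_m^\star,\qquad g_m\eqdef\nabla F_m(y_m)-\nabla F_m(x^\star)=e_m+\Delta_m .
\]
The dual error of client $m$ becomes $g_m$ if the client is sampled, and stays $e_m$ otherwise.

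\medskip\noindent
\emph{Step 1: the cohort.} The new primal error is an average,
$x^{t+1}-x^\star=\frac1C\sum_{m\in S^t}(a-\gamma M\Delta_m)$.
Apply Jensen's inequality to it, and take the expectation $\E_S$ over $S^t$. Since $\Pr(m\in S^t)=C/M$,
\begin{equation}\label{eq:cohort}
\E_S\big[\Psi^{t+1}\big]\le
\sum_m\underbrace{\Big(\frac1{\gamma M}\sq{a-\gamma M\Delta_m}+w\sq{g_m}\Big)}_{P_m}
+\Big(\frac MC-1\Big)w\sum_m\sq{e_m}.
\end{equation}

\noindent
\emph{Step 2: one client.} Since $\Delta_m=g_m-e_m$,
\begin{align*}
\tfrac1{\gamma M}\sq{a-\gamma M\Delta_m}&=\tfrac1{\gamma M}\sq a+2\ip a{e_m}-2\ip a{g_m}+\gamma M\sq{\Delta_m},\\
\tfrac1\tau\sq{g_m}&=\tfrac1\tau\sq{e_m}+\tfrac2\tau\ip{g_m}{\Delta_m}-\tfrac1\tau\sq{\Delta_m}.
\end{align*}
To get $P_m$, add these two lines and the term $\frac1{L_F}\sq{g_m}$. By \eqref{eq:res}, we have $a-\frac1\tau\Delta_m=y_m-x^\star-\frac1\tau r_m$. So the terms that contain $g_m$ add up to
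\begin{equation}\label{eq:bracket}
\frac{\sq{g_m}}{L_F}-2\ip{g_m}{y_m-x^\star-\frac{r_m}\tau}
\overset{\eqref{eq:coco}}{\le}2\ip{g_m}{\frac{r_m}\tau}-\frac{\sq{g_m}}{L_F}
\overset{\eqref{eq:young}}{\le}\frac{L_F}{\tau^2}\sq{r_m}.
\end{equation}
Hence
\begin{equation}\label{eq:client}
P_m\le\frac{\sq a}{\gamma M}+2\ip a{e_m}+\frac{\sq{e_m}}\tau
+\underbrace{\frac{L_F}{\tau^2}\sq{r_m}-\Big(\frac1\tau-\gamma M\Big)\sq{\Delta_m}}_{R_m}.
\end{equation}

\noindent
\emph{Step 3: the server.} The definition of $\hat x^t$ and \eqref{eq:opt} give $\gamma\sum_m e_m=x^t-x^\star-(1+\gamma\mu)a$. Summed over $m$, the first two terms on the right of \eqref{eq:client} therefore equal
\[
\frac1\gamma\Big(2\ip a{x^t-x^\star}-(1+2\gamma\mu)\sq a\Big)
\overset{\eqref{eq:young}}{\le}\frac{\sq{x^t-x^\star}}{\gamma(1+2\gamma\mu)} .
\]
Substituting into \eqref{eq:cohort}, we obtain
\begin{equation}\label{eq:final}
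\E_S\big[\Psi^{t+1}\big]\le
\frac1{1+2\gamma\mu}\cdot\frac{\sq{x^t-x^\star}}\gamma
+\Big[1-\frac CM\Big(1-\frac1{\tau w}\Big)\Big]\cdot\frac MC\,w\sum_m\sq{e_m}
+\sum_m R_m .
\end{equation}
As $1-\frac1{\tau w}=\frac\tau{L_F+\tau}$, the first two terms total at most $(1-\rho)\Psi^t$. Condition \eqref{eq:test} says that $\sum_m\E[R_m]\le0$. Thus $\E[\Psi^{t+1}]\le(1-\rho)\E[\Psi^t]$, and \eqref{eq:rate} follows.
\end{proof}

\section{Analysis of the LT Subroutines}

In the next two proofs we fix $m$ and $t$, and write $\psi,\hat x,u,y,y^\star,\Delta,r$ for $\psi_m^t,\hat x^t,u_m^t,y_m^t,y_m^{\star,t},\Delta_m^t,r_m^t$.

\subsection{Proof of Theorem~\ref{thm:gd}}

Put $q\eqdef\frac{L_F}{L_F+\tau}=1-\frac1\chi$. Consider one \alg{GD} step $z^+=z-\frac{p}{L_F+\tau}$, where $p=\nabla\psi(z)$, and let $h\eqdef\nabla F_m(z^+)-\nabla F_m(z)$. Then $\nabla\psi(z^+)=qp+h$, while \eqref{eq:coco} gives $\sq h\le-q\ip hp$. Hence
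\[
\sq{\nabla\psi(z^+)}=q^2\sq p+2q\ip hp+\sq h\le q^2\sq{\nabla\psi(z)} .
\]
So $K$ steps multiply the norm of the gradient by at most $q^K\le e^{-K/\chi}\le1/(4\chi^2)$. Moreover, $\nabla\psi$ is $\chi\tau$-Lipschitz, and $\tau(y-\hat x)=r-\Delta$ by \eqref{eq:res}. Since $\chi\ge1$, it follows that
\[
4\chi^2\|r\|\le\|\nabla\psi(\hat x)\|\le\|r\|+\chi\|r-\Delta\|\le2\chi^2\|r\|+\chi\|\Delta\| .
\]
Thus $\|r\|\le\|\Delta\|/(2\chi)$. With $L_F\le\chi\tau$ and $\gamma\tau M=\frac12$, this gives
\[
L_F\sq r\le\tfrac\tau2\sq\Delta=\tau(1-\gamma\tau M)\sq\Delta .
\]
So \eqref{eq:test} holds, and Theorem~\ref{thm:rel} applies.

Finally, under \eqref{eq:gmr},
\begin{equation}\label{eq:chi}
\chi=1+2\gamma(L-\mu)\le1+\frac38\sqrt{\frac CM\frac L\mu}\le\frac{2L}\mu ,
\end{equation}
so the lower bound on $K$ in \eqref{eq:gmr} is at least $2\chi\log(2\chi)$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

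The equation $\nabla\psi(y^\star)=0$ reads $\tau(\hat x-y^\star)=\nabla F_m(y^\star)-u=\Delta+\nabla F_m(y^\star)-\nabla F_m(y)$. Hence
\[
\frac\mu{6M}\sq{\hat x-y^\star}\le\frac{\mu}{3M\tau^2}\sq\Delta+\frac{\mu L_F^2}{3M\tau^2}\sq{y-y^\star}.
\]
Insert this bound into Assumption~\ref{ass:gmr}, whose left side contains the last term with a larger coefficient. What remains is $L_F\sum_m\E\sq{r_m^t}\le\frac\mu{3M}\sum_m\E\sq{\Delta_m^t}$. The stepsize condition says that $\tau(1-\gamma\tau M)\ge\frac{4\mu}{3M}$. So \eqref{eq:test} holds, and Theorem~\ref{thm:rel} applies. \qed

\subsection{Proofs of Corollaries~\ref{cor:gd} and~\ref{cor:ends}}

By \eqref{eq:rate}, we have $\E[\Psi^T]\le\varepsilon\Psi^0$ once $T\ge\frac1\rho\log\frac1\varepsilon$, and
\[
\frac1\rho=\max\Big\{1+\frac1{2\gamma\mu},\ \frac MC\,\chi\Big\}.
\]
Together with \eqref{eq:chi}, this proves Corollary~\ref{cor:gd}.

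In Corollary~\ref{cor:ends}(i), we have $r_m=0$ and $R_m\le0$. Take $w=\frac1\tau+\frac2{L_F}$ in Appendix~\ref{app:rel}. The only change is that \eqref{eq:bracket} becomes $\frac2{L_F}\sq{g_m}-2\ip{g_m}{y_m-x^\star}\le0$, which is \eqref{eq:coco}. So \eqref{eq:final} holds, now with $1-\frac1{\tau w}=\frac{2\tau}{L_F+2\tau}$.

In Corollary~\ref{cor:ends}(ii), we have $y_m^t=\hat x^t$, so $r_m^t=\Delta_m^t$. Condition \eqref{eq:test} holds because $L_F\le L/M=\tau(1-\gamma\tau M)$. The bound on $T$ follows from $\frac1{2\gamma\mu}=\frac{2L}\mu$ and $\chi\le\frac32$. \qed

\end{document}
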